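# Limits of Exploiting Sparsity in Restless Bandits with Non-Stationary Transition Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Restless multi-armed bandits (RMABs) model the sharing of a few resources among many Markov processes. In networked systems, their transition kernels are often unknown, drifting, and sparse. Shisher, Tripathi, Chiang, and Brinton recently gave a Lagrangian dynamic regret bound of $\tilde O(\sum_n V_n^{1/3}T^{2/3})$ over $T$ episodes, where $V_n$ is the variation budget of arm $n$, and proposed using known zeros of the kernels to learn faster. In this paper, we determine how far sparsity can improve guarantees of this form.

Suppose that arms have $S$ states and at most $B$ successors per state–action pair, and that $M$ arms can be activated per slot. We show that the minimax regret caused by one slowly drifting arm is $(S\min\{B,M\}V)^{1/3}T^{2/3}$, up to logarithmic, horizon, and discount factors. The factor $\min\{B,M\}$ is absent for a single Markov decision process, and for dense kernels it already appears with four slots per episode.

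For unbounded state spaces with $\kappa$ successors per state and discount factor $\gamma$, we find the minimax regret up to constants. The cube-root rate survives if and only if $\kappa\gamma^3<1$. Above this threshold the regret is $\Theta(V^\theta T^{1-\theta})$ with $\theta=\log(1/\gamma)/\log\kappa$, and the usual sliding window is polynomially too short. Our upper bounds respect the hard activation constraint and need no assumption on visit probabilities.

## 1 Introduction

In a restless multi-armed bandit (RMAB), a decision maker controls $N$ Markov decision processes (MDPs), called arms, and may activate only $M$ of them in each time slot. Optimal control is PSPACE-hard [3], so the standard approach is to price the constraint and use Whittle's index policy [2]. This approach needs the transition kernels, which in many networks are unknown and change over time.

Shisher et al. [1] studied this problem over $T$ episodes, with a separate variation budget $V_n$ for each arm. For their sliding-window algorithm, they state a Lagrangian dynamic regret of $\tilde O(\sum_nV_n^{1/3}T^{2/3})$. The coefficient in their proof is of order $S^{3/2}P_{\min}^{-1/2}$, where $S$ is the number of states and $P_{\min}$ is an assumed lower bound on visit probabilities. They leave lower bounds and infinite state spaces as open directions.

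A distinctive feature of their model is that the decision maker knows which transitions are impossible. How much this reveals depends on the application:

- In Age of Information (AoI) scheduling, an age either grows by one or resets. There are infinitely many states, but each has two successors.
- In a server with batch arrivals, the queue length is bounded, but it can jump to many values in one slot.

It is suggested in [1] that such knowledge speeds up learning, but the regret bound there does not depend on it. The theory of single MDPs suggests that there is little to gain, since dense kernels already admit regret of order $(SV)^{1/3}T^{2/3}$ [8]. This leads to our question:

> ***How far can known sparsity reduce the dynamic regret of a non-stationary RMAB, and when can it remove the dependence on the number of states?***

### 1.1 Outline and Summary of Contributions

- **Upper Bound for Every Pattern.** We give an algorithm whose window lengths depend on the distance from the initial state. Its regret is controlled by the number of free kernel entries at each distance, with no logarithmic factor and no dependence on $P_{\min}$ (Theorem 1).

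- **Finite State Spaces.** We construct indexable RMABs in which one drifting arm forces regret $\tilde\Omega((S\min\{B,M\}V)^{1/3}T^{2/3})$, although every other arm is known (Theorem 2). We match this bound under slow drift (Theorem 3 and Corollary 1). Up to the factors in Corollary 1, sparsity therefore helps exactly when a kernel row has fewer nonzero entries than there are activations per slot.

- **Unbounded State Spaces.** We determine the minimax regret up to constants and find a phase transition at $\kappa\gamma^3=1$ (Theorem 4 and Corollary 2). The Whittle index policy is optimal on the hard instances, so this lower bound also holds against it. We further show that remembering only $(T/V)^{2/3}$ episodes is polynomially suboptimal when $\kappa\gamma^2>1$ (Theorem 5).

- **Wireless Scheduling Application.** AoI scheduling keeps the cube-root rate with unbounded ages, for every discount factor (Section 6).

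### 1.2 Related Works

The Lagrangian regret of [1] comes from the stationary analysis of Wang et al. [4]. Hung et al. [5] obtain a $T^{3/4}$ bound on a relaxed regret for non-episodic RMABs with drift. The $V^{1/3}T^{2/3}$ lower bound for ordinary bandits is due to Besbes et al. [6]. It has versions for per-step drift limits [7] and for AoI scheduling [9]. For a single episodic MDP with two actions, Mao et al. [8] prove upper and lower bounds of order $(SV)^{1/3}T^{2/3}$, up to horizon and logarithmic factors. Theorem 2 exceeds this rate by nearly $\min\{B,M\}^{1/3}$.

In stationary MDPs, Azar et al. [10] removed the number of successors from the leading regret term. An RMAB is a factored MDP, for which Tian et al. [12] and Chen et al. [13] similarly improved the bounds of [11]. The lower bounds in [12, 13, 14] count kernel rows, not entries. Theorem 2 is consistent with [12] because the logarithmic factor there contains the logarithm of the joint state space, which grows linearly in $N$. For rested bandits, Gast et al. [15] leave a gap of $\sqrt S$ that comes from the same issue.

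We borrow several ideas. Forcing a learner to estimate whole rows underlies the reward-free lower bound of Jin et al. [16]. There the rewards are chosen after learning, whereas ours are fixed and known, and the shared budget creates the difficulty. Bubeck and Munos [17] found a threshold at $\kappa\gamma^2=1$ for stationary open-loop planning with $\kappa$ actions, which is the closest analogue of our phase transition. Our proofs also use extended value iteration [19], the way MOSS avoids logarithms [18], the correction term of [10], the product expansion of [12], and Assouad's method [20].

## 2 Online Problem Setting

There are $N$ arms and $T$ episodes, each with slots $h=0,\dots,H-1$. Arm $n$ has a finite or countable state space, a fixed initial state, actions $\{0,1\}$, and a known reward $r_n(s,a)\in[0,1]$. We call $x=(s,a)$ a *row*. In episode $t$, the next state from row $x$ has an unknown law $P_{n,t}(x)$. The kernels are fixed in advance, and arms move independently given their actions.

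The decision maker (DM) activates at most $M$ arms per slot and observes all $H$ transitions of every arm. For $\gamma\in(0,1)$, put $G=\sum_{h<H}\gamma^h$ and

$$R_t(\pi)=\mathbb E_\pi\sum_{h<H}\gamma^h\sum_n r_n(s_{n,h},a_{n,h}),\qquad \mathrm{Reg}(T)=\sum_{t=1}^T\Big(\max_\pi R_t(\pi)-\mathbb E R_t(\pi_t)\Big).$$

The maximum is over feasible policies. Our lower bounds allow the DM to randomize and to adapt within an episode. The letters $c,C$ denote positive universal constants unless they carry subscripts.

### 2.1 Lagrangian Relaxation and Whittle Index Policy

For a price $\lambda\ge0$ and an unconstrained policy $\pi$, define

$$\mathcal L_t(\pi,\lambda)=\mathbb E_\pi\sum_{h<H}\gamma^h\sum_n\big(r_n(s_{n,h},a_{n,h})-\lambda a_{n,h}\big)+\lambda MG .$$

The *price regret* at prices $\lambda_t$ is $\sum_t\mathbb E[\max_\pi\mathcal L_t(\pi,\lambda_t)-\mathcal L_t(\pi_t,\lambda_t)]$. It separates over arms, and it is the quantity estimated in the proof in [1].

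The *Lagrangian regret* replaces the first term by $\min_\lambda\max_\pi\mathcal L_t(\pi,\lambda)$, so it is at most the price regret. If the DM always activates exactly $M$ arms, weak duality shows that it is at least $\mathrm{Reg}(T)$.

Consider one arm at price $\lambda$ over an infinite discounted horizon. The *advantage* at a state is the optimal action value of activation minus that of passivity. If every advantage is strictly decreasing in $\lambda\ge0$, the arm is indexable, and the zero of the advantage is the Whittle index. The Whittle index policy activates $M$ arms of largest index.

### 2.2 The Transition Kernel Model

**Non-Stationarity.** As in [1], the DM knows budgets $V_n\ge0$ such that

$$\|P_{n,t}(x)-P_{n,t-1}(x)\|_1\le V_n/T\quad\text{for all }x\text{ and }t\ge2. \tag{1}$$

All our rates are expressed through

$$\psi_V(D)=\min\Big\{1,\ \max\big\{(DV/T)^{1/3},\,(D/T)^{1/2}\big\}\Big\}.$$

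For $V\ge1$ this equals $\min\{1,(DV/T)^{1/3}\}$. Also, $\psi_V(uD)\le\sqrt u\,\psi_V(D)$ for $u\ge1$. If $\epsilon=\psi_V(D)\in(0,1)$ and $w=\lceil D/\epsilon^2\rceil$, then $\epsilon^3\ge DV/T$ and $\epsilon^2\ge D/T$, so

$$(w-1)V/T\le\epsilon,\qquad \lceil T/w\rceil\le 2T\epsilon^2/D. \tag{2}$$

**Sparsity.** The DM knows a finite set $\Gamma_n(x)$ that supports $P_{n,t}(x)$ for every $t$. It is the complement of the set $\mathcal S_0(s,a)$ of [1]. Row $x$ has $k(x)=|\Gamma_n(x)|-1$ free entries. Its *depth* is the least number of allowed transitions from the initial state to its state. We write

$$D_{n,h}=\sum_{x\text{ of depth }h}k(x).$$

An arm has *branching* at most $\kappa$ if $|\Gamma_n(s,0)\cup\Gamma_n(s,1)|\le\kappa$ for all $s$. The *minimax regret* of a class of instances is the smallest worst-case regret of a DM that is given the patterns, rewards, and budgets.

## 3 Online Learning with a Known Sparsity Pattern

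### 3.1 Windows and Confidence Bounds

For arm $n$ and depth $h\le H-2$ with $D_{n,h}>0$, set

$$\epsilon=\psi_{V_n}(D_{n,h}),\qquad w_{n,h}=\lceil D_{n,h}/\epsilon^2\rceil .$$

Split the episodes into consecutive windows of length $w_{n,h}$. For each row $x$ of this depth, record the first transition out of $x$ in each episode of the current window.

Suppose that $m$ transitions have been recorded, with empirical law $\hat p$. Let $\mathcal B_n(x)$ be the set of laws on $\Gamma_n(x)$ within $\ell_1$-distance

$$\beta(m)=\epsilon\Big(\frac{k(x)}{m\epsilon^2}\Big)^{3/4}$$

of $\hat p$. If $m=0$, put $\beta(0)=2$ and let $\mathcal B_n(x)$ contain all laws on $\Gamma_n(x)$. All remaining rows also get the full set.

### 3.2 Optimistic Policy

Let $\tilde J_H=0$ and

$$\tilde J_h(\mathbf s)=\max_{\mathbf a\text{ feasible},\ q_n\in\mathcal B_n(s_n,a_n)}\Big\{\sum_n\tilde r_n(s_n,a_n)+\gamma\Big(\bigotimes_nq_n\Big)\tilde J_{h+1}\Big\}, \tag{3}$$

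where $Qf$ denotes the mean of $f$ under $Q$.

**Algorithm 1.** In each episode:

1. Clear the records whose windows have ended, and form the sets $\mathcal B_n(x)$.
2. Solve (3) with $\tilde r_n=r_n$.
3. Play the maximizing actions and update the records.

### 3.3 Regret Analysis

Say that $f$ has *oscillation* at most $u$ if changing the state of one arm changes $f$ by at most $u$. The first lemma lets us charge errors to individual arms without losing a factor of $N$.

**Lemma 1.** *If $|\tilde r_n(s,a)-\tilde r_n(s',a)|\le\rho$ for all $n,s,s',a$, then $\tilde J_h$ has oscillation at most $\rho G$. If $f$ has oscillation at most $u$, then*

$$\Big|\Big(\bigotimes_np_n-\bigotimes_nq_n\Big)f\Big|\le\frac u2\sum_n\|p_n-q_n\|_1. \tag{4}$$

*Proof.* See Appendix A.1.

**Theorem 1.** *For every collection of sparsity patterns, Algorithm 1 satisfies*

$$\mathrm{Reg}(T)\le CG^2\,T\sum_{n=1}^N\sum_{h=0}^{H-2}\gamma^{h+1}\psi_{V_n}(D_{n,h}).$$

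*The same bound holds for the price regret at any prices fixed in advance, if (3) is solved without the constraint and with $\tilde r_n=r_n-\lambda_ta$.*

*Proof.* See Appendix A.2.

For the price regret, (3) separates over arms. Under the hard constraint it is solved on the joint state space, so that guarantee is statistical and not computational.

With $S$ states and $B$ successors per row, we have $D_{n,h}\le2SB$. The coefficient of $V_n^{1/3}T^{2/3}$ is then at most $CG^3(SB)^{1/3}$. Next, we ask whether the factor $B$ is necessary.

## 4 Limits of Online Learning with Finite State Spaces

### 4.1 Lower Bound

Our drift lower bounds hide slowly changing biases in the kernel. The next lemma adapts the block constructions of [6, 7] to many coins.

**Lemma 2.** *Let $K\ge1$ be an integer, $V\ge0$, $\sigma\in(0,1]$, and $\epsilon=\psi_V(K)$. There are numbers $\alpha_t\in[0,\sigma\epsilon/4]$ and random vectors $\xi_t\in\{\pm1\}^K$ such that*

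$$\sum_t\alpha_t\ge\sigma\epsilon T/32,\qquad \|\alpha_t\xi_t-\alpha_{t-1}\xi_{t-1}\|_\infty\le V/T,$$

*and the following holds. Suppose that the signs affect the observations only through $K$ coins, at most one of which is tossed per episode, and that coin $i$ shows heads in episode $t$ with probability $(1+\alpha_t\xi_{t,i})/2$. If $\alpha_t>0$, then every randomized estimator $\hat\xi$ based on episodes $1,\dots,t-1$ satisfies*

$$\frac1K\sum_i\Pr(\hat\xi_i\ne\xi_{t,i})\ge\frac13 .$$

*Proof.* See Appendix A.3.

**Theorem 2.** *Let $S\ge8$, $2\le B\le S$, $M\ge1$, $N\ge3M$, and $H\ge\ell+3$, where $\ell=\lceil\log_BS\rceil$. There are $N$ arms with at most $S$ states and at most $B$ successors per row, of which arms $2,\dots,N$ are known and stationary, with the following property. For every $V_1=V\ge0$ and every DM, some kernel sequence for arm 1 satisfies (1) and gives*

$$\mathrm{Reg}(T)\ge\frac{c\,\gamma^{\ell+2}}{\ln^2(2\min\{B,M\})}\;T\,\psi_V\big(S\min\{B,M\}\big).$$

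*All arms are indexable in every episode.*

*Proof Sketch.* Arm 1 reaches one of about $S$ states and then draws one of $b\asymp\min\{B,M\}$ outcomes. Each outcome has a partner arm. Before seeing the outcome, the DM can afford to reserve half of the partners.

We want a reservation to pay exactly when its outcome occurs, although arms interact only by competing for activations. To arrange this, arm 1 and one reserved partner draw random valuations and compete for a single activation. Their distribution functions are perturbed in opposite directions by codewords of length $O(\log b)$. The expected maximum of the valuations then contains the inner product of the codewords, and known rewards cancel the other terms. A correct reservation gains order $1/\log^2b$, and an incorrect one gains nothing.

The DM must therefore track the likelier half of the outcomes in every row, which amounts to about $Sb$ coins. The full proof is in Appendix A.4.

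In this construction the Whittle indices do not depend on the unknown entries, and zero price regret requires no learning. The whole cost is invisible to the decoupled problems.

### 4.2 Budget-Dependent Confidence Bounds

To match Theorem 2 when $B>M$, suppose that every arm has at most $S$ states, and put

$$\iota=8HM\ln(2NSHT),\qquad\epsilon_n=\psi_{V_n}(S\iota).$$

**Algorithm 2** is Algorithm 1 with three changes:

1. All rows of arm $n$ use windows of length $\lceil S\iota/\epsilon_n^2\rceil$.
2. A row with $m\ge1$ records has radius $4\zeta_n$, where $\zeta_n=\epsilon_n+NHS\iota/m$.
3. The reward in (3) is $\tilde r_n=r_n+\omega_n$, where
$$\omega_n=H\min\big\{1,\ \sqrt{\iota/m}+4\zeta_n+2N\epsilon_n^2\big\}.$$

A row with $m=0$ gets the full set and $\omega_n=H$.

### 4.3 Regret Analysis

**Theorem 3.** *Algorithm 2 satisfies*

$$\mathrm{Reg}(T)\le CH^4\ln(eT)\,T\sum_{n=1}^N\big(\epsilon_n+NS\epsilon_n^2\big).$$

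*Proof Sketch.* A union bound over joint states would put $N$ in place of $M$ in $\iota$. We instead allow the confidence bounds to fail at some joint states. There are at most $(N+1)^{MH}$ action sequences, so no policy is likely to reach such a state. See Appendix A.5.

**Corollary 1.** *Take the parameters of Theorem 2, with $V_n=0$ for $n\ge2$ and $1\le V\le T/(N^6S^4\iota)$. The minimax regret $\mathrm{Reg}^*$ over arms with at most $S$ states and $B$ successors per row satisfies*

$$\frac{c\,\gamma^{\ell+2}}{\ln^2(2M)}\ \le\ \frac{\mathrm{Reg}^*}{(S\min\{B,M\}V)^{1/3}\,T^{2/3}}\ \le\ CH^5\ln^{4/3}(2NSHT).$$

*Proof.* See Appendix A.5.

With $H=\ell+3$ and $\gamma\ge1-1/H$, the bounds match up to logarithms for every $B$. For dense kernels they match with $H=4$ and any fixed $\gamma$. As $M$ grows from $1$ to $S$, the coefficient of a dense drifting arm rises from $S^{1/3}$ to $S^{2/3}$. Knowing that each row has only $B$ successors stops this rise at $(SB)^{1/3}$.

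## 5 Limits of Online Learning with Unbounded State Spaces

We now bound only the branching, and we let $H$ and the number of states be arbitrary. Branching $\kappa$ gives $D_{n,h}\le2\kappa^{h+1}$. The next theorem shows that Theorem 1 is then tight, including its sums over depths and arms.

**Theorem 4.** *Let $\kappa\ge2$, $H\ge2$, $N=2M$, and $V_1,\dots,V_M\ge0$. There are $M$ arms of branching $\kappa$ and $M$ single-state arms such that every DM, on some kernel sequence satisfying (1), has*

$$\mathrm{Reg}(T)\ge\frac{(1-\gamma)^2}{3840\,\kappa}\;T\sum_{n=1}^M\sum_{h=0}^{H-2}\gamma^{h+1}\psi_{V_n}(\kappa^h).$$

*In every episode the arms are indexable, and the Whittle index policy is optimal and attains the Lagrangian bound. The same lower bound holds for the price regret at $\lambda_t=1/2$.*

*Proof.* See Appendix A.6.

**Corollary 2.** *Let $\theta=\ln(1/\gamma)/\ln\kappa$. Suppose that $1\le V_n\le T$ and $H\ge2+\log_\kappa(T/V_n)$ for $n\le M$. The minimax regret for $M$ arms of branching at most $\kappa$, together with $M$ single-state arms, is $\Theta_{\gamma,\kappa}(\sum_{n\le M}\Phi(V_n))$, where*

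$$\Phi(V)=\begin{cases}V^{1/3}T^{2/3},&\kappa\gamma^3<1,\\ V^{1/3}T^{2/3}\ln(eT/V),&\kappa\gamma^3=1,\\ V^{\theta}T^{1-\theta},&\kappa\gamma^3>1.\end{cases}$$

*Proof.* See Appendix A.6.

On these arms, the windows of Algorithm 1 grow from order $(T/V)^{2/3}$ at the initial state to order $T/V$ at the deepest rows that it can track. Long memory is necessary.

**Theorem 5.** *Take the arms of Theorem 4 with $M=1$. Suppose that a DM carries at most $m\ge1$ bits between episodes, apart from the episode number and a random seed, and that $\kappa^{H-2}\ge8m$. Then $\mathrm{Reg}(T)\ge c_{\gamma,\kappa}Tm^{-\theta}$ for some stationary kernel.*

*Proof.* See Appendix A.7.

A window of $w$ episodes occupies $O_\kappa(wH)$ bits here. Take $H$ logarithmic in $T$ and the length $w=\lceil(T/V)^{2/3}\rceil$ prescribed in [1]. A DM that keeps only this much information has worst-case regret $\tilde\Omega(T(V/T)^{2\theta/3})$. This exceeds $\Phi(V)$ by a power of $T/V$ whenever $\theta<1/2$, that is, whenever $\kappa\gamma^2>1$.

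## 6 Wireless Scheduling Application

Consider $N$ sources that share $M$ channels. The state of a source is its age $\Delta\in\{1,2,\dots\}$, which starts at 1, and its reward is a function of the age with values in $[0,1]$. The pattern is

$$\Gamma_n(\Delta,0)=\{\Delta+1\},\qquad\Gamma_n(\Delta,1)=\{1,\Delta+1\}.$$

Hence $D_{n,h}=1$ at every depth, and Theorem 1 gives

$$\mathrm{Reg}(T)\le\frac{C}{(1-\gamma)^3}\sum_{n=1}^N\Big(V_n^{1/3}T^{2/3}+\sqrt T\Big).$$

This holds for every $H$, without truncating the age, and even if success probabilities depend on the age. The one-dimensional bandit of [1] has $D_{n,h}\le4$, so it obeys the same bound for any number of states.

Having two successors per state does not explain this rate. At the discount factor $\gamma=0.99$ used in the experiments of [1], Corollary 2 gives exponent $\theta\approx0.0145$ for general arms of branching two, in place of $1/3$. AoI arms are easy because few uncertain rows lie within any given distance of the initial state.

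## 7 Conclusions and Future Work

We determined the worst-case value of sparsity in non-stationary RMABs in two regimes. With finitely many states, the row size $B$ matters only through $\min\{B,M\}$. With unboundedly many states, bounded branching preserves the cube-root rate exactly when $\kappa\gamma^3<1$.

Several questions remain open. Corollary 1 concerns one drifting arm, and we do not know the sharp dependence on $B$ when many arms drift together. We have not optimized the powers of $H$ and $1-\gamma$. Our algorithms also assume known variation budgets, whereas the lower bounds apply with or without this knowledge.

## A Appendix

In a fixed episode, $J_h^*$ denotes the optimal value function. The *gap* of an action is $J_h^*-r-\gamma PJ_{h+1}^*\ge0$, where $r$ is its reward and $P$ is its next-state law. By telescoping, the regret of an episode is the expected discounted sum of the gaps of the actions played.

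In the lower bounds we average over random signs. Some realization of the signs then has at least the average regret.

### A.1 Proof of Lemma 1

Let $\mathbf s,\mathbf s'$ differ only in arm $n$. At $\mathbf s'$, use the action that maximizes (3) at $\mathbf s$, the same laws for the other arms, and any allowed law for arm $n$. This shows that the oscillation of $\tilde J_h$ is at most $\rho$ plus $\gamma$ times that of $\tilde J_{h+1}$. Induction gives the first claim.

For (4), replace one factor at a time. Each replacement integrates $p_n-q_n$ against a function whose range has length at most $u$. ∎

Taking singleton sets shows that $J_h^*$ has oscillation at most $G\le H$.

### A.2 Proof of Theorem 1

**Step 1: Deviations of one row.** Fix a window and a row with $k=k(x)\ge1$ and $\epsilon<1$. Let $y_i$ be its $i$-th recorded successor, and let $p_i$ be the true law in the episode of that record. Put $Z_m=\sum_{i\le m}(\mathbf e_{y_i}-p_i)$, with zero increments after the last record. This is a martingale. Put $Y_m=\|Z_m\|_1/m$ and $Y_0=0$.

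An increment $X$ has $\|X\|_2^2\le2$ and conditional mean square at most 1. Expanding the fourth power gives

$$\mathbb E\|Z_{m+1}\|_2^4\le\mathbb E\big[\|Z_m\|_2^4+8\|Z_m\|_2^2\|X\|_2^2+3\|X\|_2^4\big]\le\mathbb E\|Z_m\|_2^4+8m+6 .$$

Thus $\mathbb E\|Z_m\|_2^4\le6m^2$. Since $\|Z_m\|_1^2\le2k\|Z_m\|_2^2$, Doob's inequality gives

$$\mathbb E\max_{i\le m}\|Z_i\|_1^4\le Ck^2m^2. \tag{5}$$

We will use $(y-z)_+\le\min\{y,y^4/z^3\}$ for $y\ge0$ and $z>0$.

On the range $2^j\le m<2^{j+1}$, put $u_j=k/(2^j\epsilon^2)$. Then $\beta(m)\ge\epsilon(u_j/2)^{3/4}$, and (5) bounds the fourth moment of $\max Y_m$ by $C\epsilon^4u_j^2$. Hence the expected maximum of $(Y_m-\beta(m))_+$ on this range is at most $C\epsilon\min\{u_j^{1/2},u_j^{-1/4}\}$. Summing over $j$ gives

$$\mathbb E\sup_{m\ge1}(Y_m-\beta(m))_+\le C\epsilon. \tag{6}$$

Next, let $W_m=(\beta(m)-\epsilon)_++(Y_m-\epsilon)_+$. We have $W_0\le2$. For $1\le m\le k/\epsilon^2$, we have $\mathbb EW_m\le\beta(m)+C\sqrt{k/m}$. For larger $m$, we have $\beta(m)<\epsilon$ and $\mathbb EW_m\le Ck^2/(m^2\epsilon^3)$. Therefore

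$$\mathbb E\sum_{m\ge0}W_m\le Ck/\epsilon. \tag{7}$$

**Step 2: Regret of one episode.** Let $e_t^-(x)$ and $e_t^+(x)$ be the smallest and largest $\ell_1$-distance from $P_{n,t}(x)$ to a member of $\mathcal B_n(x)$. By (3) and Lemma 1, every feasible action satisfies

$$\tilde J_j\ge r+\gamma P\tilde J_{j+1}-\tfrac{\gamma G}2\sum_ne_t^-(x_n).$$

The chosen action also satisfies

$$\tilde J_j\le r+\gamma P\tilde J_{j+1}+\tfrac{\gamma G}2\sum_ne_t^+(x_n).$$

Neither error term is needed at $j=H-1$. Telescope the first inequality along an optimal policy $\pi_t^*$ and the second along $\pi_t$. This gives

$$R_t(\pi_t^*)-R_t(\pi_t)\le\frac G2\sum_n\sum_{j\le H-2}\gamma^{j+1}\Big(\mathbb E_{\pi_t^*}e_t^-(x_{n,j})+\mathbb E_{\pi_t}e_t^+(x_{n,j})\Big). \tag{8}$$

**Step 3: Summation.** Fix an arm and a depth $h$, and write $D=D_{n,h}$. Rows of this depth occur only in slots $j\ge h$, so their visits in one episode have total weight at most $\gamma^{h+1}G$. Rows with $k(x)=0$ contribute nothing. If $\epsilon=1$, the bound $e_t^\pm\le2$ suffices.

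Otherwise, (2) gives $\|\hat p-P_{n,t}(x)\|_1\le Y_m+\epsilon$ for a row with $m\ge1$ records. Hence, also when $m=0$,

$$e_t^-(x)\le\epsilon+\sup_{i\ge1}(Y_i-\beta(i))_+,\qquad e_t^+(x)\le3\epsilon+W_m .$$

The visit probabilities of $\pi_t^*$ do not depend on the data. By (6), the weighted $e^-$ terms therefore sum to at most $C\gamma^{h+1}GT\epsilon$ in expectation.

In each window, at most one episode visits $x$ while it has exactly $m$ records. By (7) and (2), the weighted $e^+$ terms sum in expectation to at most

$$\gamma^{h+1}G\big(3T\epsilon+\lceil T/w_{n,h}\rceil\,CD/\epsilon\big)\le C\gamma^{h+1}GT\epsilon .$$

Substituting into (8) proves the bound. For the price regret, the term $-\lambda_ta$ does not depend on the state, so Lemma 1 still applies with $\rho=1$. The comparator still does not depend on the data, and the proof is unchanged. ∎

### A.3 Proof of Lemma 2

If $\epsilon^2\le K/T$, use one block of $T$ episodes with $\alpha_t=\sigma\epsilon/4$.

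Otherwise $\epsilon^3\le KV/T$ and $w=\lceil K/\epsilon^2\rceil\le T$. Use $\lfloor T/w\rfloor$ blocks of length $w$, which cover at least $T/2$ episodes. In position $j\in\{1,\dots,w\}$ of a block, set

$$\alpha_t=\frac{\sigma\epsilon}{4w}\min\{j,\,w+1-j\}.$$

Set $\alpha_t=0$ after the last block.

In both cases, draw an independent uniform sign vector for each block. In the second case, the amplitudes of a block sum to at least $\sigma\epsilon w/16$, and each coordinate of $\alpha_t\xi_t$ changes by at most $\epsilon/(2w)\le\epsilon^3/K\le V/T$ per episode. The two stated inequalities follow.

Now fix $t$ and condition on the signs of the other blocks. At most $K/\epsilon^2$ episodes of the current block precede $t$. Let $\mathbb P_\xi$ be the law of the observations before episode $t$, and let $\xi^{(i)}$ be $\xi$ with sign $i$ flipped. For $\alpha\le1/4$, one toss contributes divergence $\alpha\ln\frac{1+\alpha}{1-\alpha}\le3\alpha^2$. The chain rule gives

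$$\sum_i\mathrm{KL}(\mathbb P_\xi\,\|\,\mathbb P_{\xi^{(i)}})\le\frac K{\epsilon^2}\cdot\frac{3\epsilon^2}{16}=\frac{3K}{16}.$$

By the inequalities of Pinsker and Jensen, the total variation distance between these laws, averaged over $\xi$ and $i$, is at most $\sqrt{3/32}<1/3$. A test between two equally likely laws at distance $\tau$ errs with probability at least $(1-\tau)/2$. The claim follows. ∎

### A.4 Proof of Theorem 2

**Step 1: Codewords and valuations.** Let $b$ be the largest power of two not exceeding $\min\{B,2M,S/4\}$, and let $X=\lfloor S/8\rfloor$. Then $b\ge2$ and

$$K:=Xb/2\ge S\min\{B,M\}/256 .$$

Put $L=\min\{b-1,\lceil8\ln b\rceil\}$. There are vectors $z_1,\dots,z_b\in\{\pm1\}^L$ with $\langle z_y,z_i\rangle\le L/2$ for $y\ne i$. If $L=b-1$, take the rows of a Sylvester–Hadamard matrix without its constant column. Otherwise choose them greedily: by Hoeffding's inequality, a random vector conflicts with a given one with probability at most $e^{-L/8}\le1/b$.

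Put $\eta=1/(2L+2)$ and $F_j=j/(L+1)$. Define laws $\mu_y,\nu_i$ on $\{0,1/L,\dots,1\}$ by

$$\mu_y\big([0,\tfrac{j-1}L]\big)=F_j+\eta z_{y,j},\qquad\nu_i\big([0,\tfrac{j-1}L]\big)=F_j-\eta z_{i,j},\qquad 1\le j\le L .$$

These values lie in $[0,1]$ and are nondecreasing in $j$, so the laws exist. For independent $v\sim\mu_y$ and $u\sim\nu_i$,

$$\mathbb E(u-v)_+=\frac1L\sum_j(F_j+\eta z_{y,j})(1-F_j+\eta z_{i,j})=A_y+A_i'+\frac{\eta^2}L\langle z_y,z_i\rangle, \tag{9}$$

where

$$A_y=\frac1L\sum_j(F_j+\eta z_{y,j})(1-F_j)\in[0,\tfrac12],\qquad A_i'=\frac\eta L\sum_jF_jz_{i,j}\in[-\tfrac18,\tfrac18].$$

**Step 2: The arms.** We use rewards in $[0,2]$ and halve them at the end. Passive rewards and all unspecified rewards are zero. Every arm ends in an absorbing state with no reward. Let $h_0=\lceil\log_BX\rceil\le\ell$.

*Arm 1* has transitions that do not depend on its actions. It first descends a tree whose level $j$ has $\lceil X/B^{h_0-j}\rceil$ nodes, each non-leaf having between 1 and $B$ children. The transition probabilities are proportional to the number of leaves below each child. At slot $h_0$, the arm is therefore at a uniform leaf $x\in[X]$.

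Take $(\alpha_t,\xi_t)$ from Lemma 2 with $\sigma=1$ and coins indexed by $(x,j)\in[X]\times[b/2]$. From leaf $x$, the arm moves to an outcome $y\in[b]$ with probabilities

$$p_{t,x}(2j-1)=\frac{1+\alpha_t\xi_{t,x,j}}b,\qquad p_{t,x}(2j)=\frac{1-\alpha_t\xi_{t,x,j}}b .$$

This satisfies (1). Activation at outcome $y$ pays $\gamma(1/8+A_y+\eta^2/2)\in(0,1)$. The next state is a valuation $v\sim\mu_y$, where activation pays $v$. The arm is then absorbed.

*Partner $i\in[b]$* counts slots deterministically up to slot $h_0$. Activation in that slot *reserves* it, and passivity sends it to the absorbing state. If a reserved partner is activated at slot $h_0+1$, it pays $\gamma(1/8-A_i')\in[0,1/4]$ and moves to a valuation $u\sim\nu_i$. Otherwise it is absorbed. At valuation $u$, activation pays $u$, and the arm is absorbed under either action.

*Each of $M-1$ blockers* counts slots deterministically and pays 2 if activated at slot $h_0+1$ or $h_0+2$. Exactly $M-b/2$ of them also pay 2 if activated at slot $h_0$.

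This uses $b+M\le3M$ arms. The remaining arms have one state and no reward. Every row has at most $B$ successors, since $L+1\le b\le B$. The tree has at most $2X+h_0\le3X$ nodes, so arm 1 has at most $3X+2b+1\le S$ states. No other arm has more.

At a state whose transitions do not depend on the action, the advantage is $r(s,1)-r(s,0)-\lambda$. At the two remaining states of a partner, the passive value is zero for $\lambda\ge0$ and the active value strictly decreases in $\lambda$. So all arms are indexable, and their indices do not depend on the signs.

**Step 3: The value of a reservation.** At slot $h_0+2$, it is optimal to activate all blockers and the arm of largest valuation.

At slot $h_0+1$, activating a non-blocker gains at most 1 immediately and at most 1 in the next slot. It is therefore optimal to activate all blockers and one further arm. Choosing a reserved partner $i$ raises the expected largest valuation by $\mathbb E(u-v)_+$. By (9), the value of this choice minus that of activating arm 1 is

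$$\gamma\eta^2\Big(\frac{\langle z_y,z_i\rangle}L-\frac12\Big).$$

This equals $\gamma\eta^2/2$ if $i=y$, and is nonpositive otherwise.

Now consider an action at slot $h_0$ that reserves a set $I$ and activates $m$ paying blockers. Up to a term that does not depend on the action, its optimal action value is

$$2m+\tfrac12\gamma^2\eta^2\,p_{t,x}(I). \tag{10}$$

The second term is at most $1/32$. Hence the best action has $m=M-b/2$ and reserves the set $I^*$ of the $b/2$ outcomes favored by the signs.

**Step 4: Reduction to testing.** If $|I|\le b/2$, enlarge $I$ by a fixed rule to a set $I'$ of size $b/2$. Put $\hat\xi_{x,j}=+1$ exactly when $2j-1\in I'$, and let $E_x$ be the number of $j$ with $\hat\xi_{x,j}\ne\xi_{t,x,j}$. Then

$$p_{t,x}(I^*)-p_{t,x}(I)\ge p_{t,x}(I^*)-p_{t,x}(I')=\frac{\alpha_t}b|I^*\triangle I'|\ge\frac{\alpha_t}bE_x .$$

By (10), the gap of the action is at least $\gamma^2\eta^2\alpha_tE_x/(2b)$. If $|I|>b/2$, a paying blocker is left out and the gap exceeds 1. The same bound then holds with any $\hat\xi$.

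Transitions before slot $h_0$ do not depend on the signs. We can therefore define $\hat\xi_{x,\cdot}$ for every $x$ from episodes $1,\dots,t-1$, by simulating the DM along the path to $x$. Each episode tosses one coin: the pair $\{2j-1,2j\}$ is chosen uniformly, and its coin selects the outcome.

Lemma 2 gives $\mathbb EE_x\ge b/6$ for uniform $x$ whenever $\alpha_t>0$. After halving the rewards,

$$\mathbb E\,\mathrm{Reg}(T)\ge\frac{\gamma^{h_0+2}\eta^2}{24}\sum_t\alpha_t\ge\frac{\gamma^{\ell+2}\eta^2}{768}\,T\psi_V(K).$$

Finally, $\psi_V(K)\ge\psi_V(S\min\{B,M\})/16$ and $1/\eta\le C\ln(2\min\{B,M\})$. ∎

### A.5 Proofs of Theorem 3 and Corollary 1

Fix an episode $t$ and put $\Lambda=NH$. For a row of arm $n$ with $m\ge1$ records, let $p_n$ be its current law, $\hat p_n$ its empirical law, and $\bar p_n$ the average of its true laws at the recording times. Write $\mathrm{TV}$ for half the $\ell_1$-distance. Then $\mathrm{TV}(\bar p_n,p_n)\le\epsilon_n$. This follows from (2) if $\epsilon_n<1$, and is trivial otherwise.

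**Step 1: Concentration.** Let $\mathcal E_t$ be the event that all such rows and all successors $y$ satisfy

$$\hat p_n(y)\le(1+1/\Lambda)\,\bar p_n(y)+\Lambda\iota/m,\qquad\mathrm{TV}(\hat p_n,\bar p_n)\le\sqrt{S\iota/m}. \tag{11}$$

For indicators $X_i$ with conditional means $\mu_i$, the process $\exp(\sum_iX_i/\Lambda-(e^{1/\Lambda}-1)\sum_i\mu_i)$ is a supermartingale. Since $e^z-1\le z+z^2$ on $[0,1]$, the first inequality fails with probability at most $e^{-\iota}$ for each row, $y$, and $m$. Applying the Azuma–Hoeffding inequality to each subset of states, the second fails with probability at most $2^Se^{-2S\iota}\le e^{-\iota}$. Hence

$$\Pr(\mathcal E_t^c)\le2NST(S+1)e^{-\iota}.$$

An episode has regret at most $NH$, so these failures contribute at most 1 in total.

For a triple $(h,\mathbf s,\mathbf a)$, let $g_n(y)$ be the mean of $J_{h+1}^*$ when arm $n$ moves to $y$ and the other arms follow their true laws. This function does not depend on the data, and its range has length at most $H$. Call the triple *bad* if some arm whose row has $m\ge1$ records satisfies

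$$|(\hat p_n-\bar p_n)g_n|>H\sqrt{\iota/m}.$$

By the Azuma–Hoeffding inequality, a fixed triple is bad with probability at most $2NTe^{-2\iota}$.

Given the data, let $\chi$ be the largest expected number of bad triples that any policy meets in episode $t$. There are at most $(N+1)^M$ feasible actions. So the trajectory law of any policy is at most $(N+1)^{MH}$ times that of the uniformly random policy. The latter does not depend on the data, and therefore

$$\mathbb E\chi\le(N+1)^{MH}\cdot2HNTe^{-2\iota}\le2HNTe^{-\iota}. \tag{12}$$

In Steps 2 and 3, condition on the data and assume $\mathcal E_t$. At each triple, write $\omega=\sum_n\omega_n$ and $P=\bigotimes_np_n$.

**Step 2: Two properties of the confidence sets.** First, each set contains a law $q_n^\circ\le(1+1/\Lambda)p_n$. For $m=0$, take $p_n$. For $m\ge1$, (11) shows that the mass of $\hat p_n$ above this cap is at most $\Lambda S\iota/m+2\epsilon_n\le2\zeta_n$. Moving this mass below the cap changes $\hat p_n$ by at most $4\zeta_n$ in $\ell_1$. Thus

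$$Q^\circ:=\bigotimes_nq_n^\circ\le(1+1/\Lambda)^NP\le e^{1/H}P. \tag{13}$$

Second, every product $Q=\bigotimes_nq_n$ of allowed laws satisfies

$$|(Q-P)J_{h+1}^*|\le\omega+NH\,\mathbf 1_{\rm bad}. \tag{14}$$

This is immediate for a bad triple, so assume that the triple is not bad. For each arm with $\omega_n=H$, replace $q_n$ by $p_n$, at cost at most $H$ by (4). For each other arm, replace $q_n$ by $\hat p_n$, at cost at most $2H\zeta_n$, and put

$$\tau_n=\mathrm{TV}(\hat p_n,p_n)\le\epsilon_n+\sqrt{S\iota/m}.$$

Telescope the remaining difference of products twice. The first-order terms are $(\hat p_n-p_n)g_n$, each at most $H(\sqrt{\iota/m}+\epsilon_n)$ in absolute value. There is one further term for each pair $n'<n$, in which two factors are differences and the rest are probability laws. A mixed second difference of $J^*_{h+1}$ is at most $2H$, so these terms total at most

$$2H\sum_{n'<n}\tau_{n'}\tau_n\le HN\sum_n\tau_n^2\le H\sum_n\big(2N\epsilon_n^2+2NS\iota/m\big).$$

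These sums run over arms with $\omega_n<H$, and $m$ is the count of the row of arm $n$. Since $\epsilon_n+2NS\iota/m\le2\zeta_n$, each arm is charged at most $\omega_n$. This proves (14).

**Step 3: Regret of one episode.** Put $f_h=\tilde J_h-J_h^*$, with positive and negative parts $f_h^\pm$. Use an optimal action and $Q^\circ$ in (3). Then (13) and (14) give

$$f_h^-\le NH\,\mathbf 1_{\rm bad}+e^{1/H}Pf_{h+1}^- .$$

Iterate this inequality along the policy that follows $\pi_t$ before slot $h$ and is optimal from then on. We obtain $\mathbb E_{\pi_t}f_h^-\le eNH\chi$.

For the action and the product law $\tilde Q$ that maximize (3),

$$f_h+\mathrm{gap}=\omega+\gamma(\tilde Q-P)J_{h+1}^*+\gamma\tilde Qf_{h+1}.$$

By Lemma 1, $f_{h+1}^+$ has oscillation at most $(1+H)H+H\le3H^2$. Two allowed laws for arm $n$ are within total variation distance $\omega_n/H$. So (4) and (13) give $\tilde Qf_{h+1}^+\le e^{1/H}Pf_{h+1}^++3H\omega$. Together with (14), this yields

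$$f_h^++\mathrm{gap}\le f_h^-+5H\omega+NH\,\mathbf 1_{\rm bad}+e^{1/H}Pf_{h+1}^+ .$$

Multiply by $e^{h/H}$, take expectations under $\pi_t$, and sum over $h$. The $f^+$ terms telescope, so the regret of the episode is at most

$$5eH\,\mathbb E_{\pi_t}\sum_h\omega+CNH^2\chi .$$

By (12), the last term contributes at most $C$ over all episodes.

**Step 4: Summation.** If $\epsilon_n=1$, the bonuses of arm $n$ total at most $H^2T$. Otherwise, for every $m\ge0$,

$$\frac{\omega_n}H\le5\epsilon_n+2N\epsilon_n^2+\frac{\iota/\epsilon_n+4\Lambda S\iota}{\max\{m,1\}} .$$

In one window, a row is visited at most $H$ times while it has exactly $m$ records. There are at most $2S$ rows and, by (2), at most $2T\epsilon_n^2/(S\iota)$ windows. The bonuses of arm $n$ therefore total at most

$$CH^3\ln(eT)\,T(\epsilon_n+NS\epsilon_n^2).$$

Multiply by $5eH$ and sum over $n$. The additive constants are absorbed because $T\epsilon_n\ge1$. This proves Theorem 3. ∎

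**Proof of Corollary 1.** The lower bound is Theorem 2, since $S\min\{B,M\}V\le T$.

For the upper bound, let $D=2SB$ or $D=S\iota$. The hypothesis gives $N^6D\le T$, so $N\psi_0(D)\le(DV/T)^{1/3}$. The stationary arms thus contribute no more than the drifting arm.

If $B\le M$, Theorem 1 gives regret at most $CH^3(SBV)^{1/3}T^{2/3}$. If $B>M$, note that $\epsilon_n\le1/(NS)$ for all $n$. Theorem 3 then gives regret at most $CH^4\ln(eT)(S\iota V)^{1/3}T^{2/3}$. ∎

### A.6 Proofs of Theorem 4 and Corollary 2

**Step 1: The arms.** Each single-state arm has reward $a/2$. Each other arm descends a complete $\kappa$-ary tree of depth $H-1$ and then enters an absorbing state. Let $\phi(s)=1$ if $s$ is the first child of its parent, and $\phi(s)=0$ otherwise. The reward is $(\phi(s)+a)/2$. Under the passive action, the next child is uniform.

Fix a tree arm $n$. Let $h^*$ be the smaller of $H-2$ and the least $h$ with $\psi_{V_n}(\kappa^h)=1$. For each $h\le h^*$, apply Lemma 2 with $\sigma=(1-\gamma)/6$ and one coin for each of the $K=\kappa^h$ nodes of depth $h$. Use independent signs for different depths and arms.

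Activation at a node $s$ of depth $h\le h^*$ leads to its first and second children $s^{(1)},s^{(2)}$ with probabilities

$$\frac{1+\alpha_{h,t}\xi_{t,s}}\kappa\qquad\text{and}\qquad\frac{1-\alpha_{h,t}\xi_{t,s}}\kappa .$$

Every other child has probability $1/\kappa$. At greater depths, put $\alpha_{h,t}=0$. These kernels satisfy (1).

While the values $\psi_{V_n}(\kappa^h)$ stay below 1, they grow by a factor of at least $2^{1/3}$ per level. Their sum over $h\le h^*$ is therefore less than 6, and

$$\sum_h\alpha_{h,t}\le(1-\gamma)/4. \tag{15}$$

**Step 2: Indices.** Let $J_\lambda$ be the infinite-horizon value of the arm at price $\lambda$. The advantage at a non-leaf node $s$ of depth $h$ is

$$\frac12-\lambda+\frac{\gamma\alpha_{h,t}\xi_{t,s}}\kappa\big(J_\lambda(s^{(1)})-J_\lambda(s^{(2)})\big),$$

and it is $1/2-\lambda$ at all other states. Each value is nonincreasing and $(1-\gamma)^{-1}$-Lipschitz in $\lambda$. By (15), the advantage is strictly decreasing, so the arm is indexable.

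At $\lambda=1/2$ the net reward is $\phi(s)/2$, and the finite- and infinite-horizon problems agree. The probability of moving from depth $j$ to a first child is $1/\kappa$ under passivity, and is within $\alpha_{j,t}/\kappa$ of this under any policy. By (15), the future rewards of two siblings thus differ by at most $1/16$. Hence $J_{1/2}(s^{(1)})-J_{1/2}(s^{(2)})\ge1/4$.

When $\alpha_{h,t}>0$, the advantage at price $1/2$ therefore has sign $\xi_{t,s}$, and the wrong action has gap at least

$$\gamma\alpha_{h,t}/(4\kappa). \tag{16}$$

The $M$ single-state arms have index $1/2$. So the Whittle index policy activates every arm of index above $1/2$, no arm of index below $1/2$, and exactly $M$ arms in all. Its reward equals $\max_\pi\mathcal L_t(\pi,1/2)$. Every feasible policy has $R_t(\pi)\le\mathcal L_t(\pi,1/2)$. Hence the Whittle index policy is optimal, and $\mathrm{Reg}(T)$ is at least the price regret at $1/2$.

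**Step 3: Testing at every depth.** Fix $n$, $h\le h^*$, and $t$ with $\alpha_{h,t}>0$. Condition on the signs of all other depths and arms. The coin of $s$ is tossed when the arm is activated at $s$ and moves to one of its first two children. At most one coin of depth $h$ is tossed per episode.

For each node $s$ of depth $h$, simulate episode $t$ with arm $n$ forced along the path to $s$. Put $\hat\xi_s=+1$ exactly when the DM activates the arm at $s$. By Lemma 2, if arm $n$ moved uniformly before slot $h$, the DM would take the wrong action at slot $h$ with probability at least $1/3$.

The real episode can be coupled with this one up to slot $h$, except with probability $\sum_{j<h}\alpha_{j,t}/\kappa\le1/8$. So the real error probability exceeds $1/5$. By (16) and Lemma 2, arm $n$ contributes price regret at least

$$\sum_{h\le h^*}\frac{\gamma^{h+1}}{20\kappa}\sum_t\alpha_{h,t}\ge\frac{1-\gamma}{3840\,\kappa}\,T\sum_{h\le h^*}\gamma^{h+1}\psi_{V_n}(\kappa^h).$$

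If $h^*<H-2$, the terms from $h^*$ onward form a geometric sequence with ratio $\gamma$. Extending the sum to $H-2$ thus costs at most a factor $1/(1-\gamma)$. Summing over $n$ proves Theorem 4. ∎

**Proof of Corollary 2.** Since $D_{n,h}\le2\kappa^{h+1}$, Theorems 1 and 4 match up to a factor depending only on $\gamma$ and $\kappa$. Put $\delta=V_n/T$ and $h^*=\lceil\log_\kappa(1/\delta)\rceil\le H-2$. Then

$$\sum_{h\le H-2}\gamma^h\min\{1,(\kappa^h\delta)^{1/3}\}=\Theta_{\gamma,\kappa}\Big(\delta^{1/3}\sum_{h\le h^*}(\gamma\kappa^{1/3})^h\Big).$$

In the three cases, this has order $\delta^{1/3}$, $\delta^{1/3}\ln(e/\delta)$, and $\gamma^{h^*}\asymp\delta^\theta$, respectively. ∎

### A.7 Proof of Theorem 5

Let $h\le H-2$ be the least depth with $K=\kappa^h\ge8m$. Perturb only this depth, with constant amplitude $\alpha=(1-\gamma)/4$ and independent uniform signs that never change. Inequality (15) holds, so Step 2 of Appendix A.6 applies.

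Fix an episode and condition on the seed. Let $W$ be the memory at the start of the episode. The path to each node $s$ of depth $h$ is unique, so the action at $s$ is a function of $W$. Let $p_s$ be the probability that this action is wrong. The inequalities of Fano and Pinsker, together with independence of the signs, give

$$\sum_s2\big(\tfrac12-p_s\big)^2\le\sum_sI(\xi_s;W)\le I(\xi;W)\le m\ln2 .$$

Since $K\ge8m$, the average of $p_s$ is at least $1/4$.

The node reached at slot $h$ is uniform and independent of $(\xi,W)$. By (16), each episode therefore has expected regret at least $\gamma^{h+1}\alpha/(16\kappa)$. Finally, $\gamma^h=K^{-\theta}\ge(8\kappa m)^{-\theta}$. ∎
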